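# The onset of fast oscillations in inhibitory integrate-and-fire networks from a single equation for the firing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bifurcation result of Brunel and Hakim (1999) for the delayed Fokker–Planck equation of a sparse inhibitory network. The distribution of potentials is eliminated exactly, leaving one equation for the firing rate. Expanding a single exponential then gives the eigenvalue equation and, at any simple non-resonant critical point, both coefficients of the amplitude equation. As in the original work, the amplitude equation is a third-order solvability condition. When the synaptic time is short and individual inputs are small compared with the noise, we show that there is a single inhibition threshold. The bifurcation there is supercritical, whatever the share of recurrent noise. If in addition the external noise is nonzero, the predicted oscillation corresponds to an exact periodic solution.

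## 1 Introduction

A population of inhibitory neurons can oscillate at high frequency while each cell fires rarely and irregularly. Brunel and Hakim (1999), hereafter BH, explained this in a sparse integrate-and-fire network, described by a Fokker–Planck equation with delayed feedback. Their main result is that the stationary state gives way to an oscillation through a supercritical Hopf bifurcation. They obtained the instability line, the amplitude equation $\dot z=Az-B|z|^2z$, and their limits for short synaptic times.

Their derivation computes the distribution of potentials order by order. It requires hypergeometric solutions matched at threshold and reset, and a separate treatment of the zero-frequency term. The third-order solution involves six derivatives of the stationary distribution.

Later studies have obtained the linear response with ladder operators (Schuecker et al 2014) or, for shot noise, with a Laplace transform in voltage (Richardson and Swarbrick 2010). The second-order response has also been computed (Voronenko and Lindner 2017). For constant diffusion, there is a rigorous linear stability criterion (Cáceres et al 2025) and a proof of relaxation without delay (Bhattacharya 2026). Oscillations have been studied in a Gaussian approximation (Ikeda et al 2022) and for long delays (Rieutord and Salort 2026). We know of no shorter derivation of $B$ than that of BH.

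Our aim is to avoid computing the distribution at all. We use the voltage transform of Richardson and Swarbrick, and integrate the transformed equation exactly before making any expansion. The result is one identity for the rate. It is a counterpart, for a population with reset, of the equations that exponential martingales give for first-passage times (Shepp 1967, Jaimungal et al 2009).

We first state the result, then derive the identity and expand it. The cubic coefficient takes a few lines. Its short-time limit is simple enough for its sign to be determined for every share of recurrent noise, whereas BH give the closed form when external noise dominates. The appendices supply estimates that the original analysis leaves implicit, and construct the periodic solution. The Fokker–Planck equation is our starting point throughout, and we do not derive it from the finite network.

## 2 Description of the model and of the result

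Each neuron has membrane time $\tau$, threshold $\theta$ and reset potential $V_r<\theta$. It receives $C$ inhibitory inputs of size $J$ with delay $\delta$. In a stationary state of rate $\nu_0$, its input has mean $\mu_0=\mu_{ext}-CJ\nu_0\tau$ and variance $\sigma_0^2=\sigma_{ext}^2+CJ^2\nu_0\tau$.

We use the variables of BH, with time in units of $\tau$:

$$y=\frac{V-\mu_0}{\sigma_0},\qquad G=\frac{CJ\nu_0\tau}{\sigma_0}\ge0,\qquad H=\frac{CJ^2\nu_0\tau}{\sigma_0^2}\in[0,1],\qquad d=\frac\delta\tau .$$

The rate is $\nu_0(1+n(t))$ and the density of potentials is $2\tau\nu_0Q/\sigma_0$. Threshold and reset are at $y_\theta$ and $y_r$, which stay fixed when $G$ and $H$ vary. For $y<y_\theta$, $y\ne y_r$,

$$\partial_tQ=LQ+m(t)\,MQ,\qquad LQ=\tfrac12Q''+(yQ)',\qquad MQ=GQ'+\tfrac12HQ''. \tag{1}$$

The feedback is $m(t)=n(t-d)$. With $[\,\cdot\,]$ denoting the jump at $y_r$, the remaining conditions are

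$$Q(y_\theta)=[Q]=0,\qquad Q'(y_\theta)=[Q']=-\frac{1+n}{1+Hm},\qquad \int Q\,dy=\int Q_0\,dy . \tag{2}$$

Here $Q_0=e^{-y^2}\int_{\max(y,y_r)}^{y_\theta}e^{x^2}dx$ is the stationary solution with $n=0$. We put $\|f\|^2=\int_{-\infty}^{y_\theta}|f|^2e^{y^2}dy$. We require $Q$, $Q'$ and $Q''$ to have finite norm, derivatives being taken on each side of $y_r$.

An *expansion* is a formal series $Q=Q_0+\epsilon Q_1+\cdots$, $n=\epsilon n_1+\cdots$. The time dependence of each coefficient is a finite sum of terms $t^le^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$.

All results are expressed through one positive weight:

$$w(u)=e^{-u^2}\,\frac{e^{2y_\theta u}-e^{2y_ru}}{u},\qquad \langle f\rangle_\lambda=\int_0^\infty w(u)\,u^\lambda f(u)\,du,\qquad K(\lambda)=\langle1\rangle_\lambda . \tag{3}$$

We also define

$$\hat S_\lambda(u)=2e^{-\lambda d}\left(\frac{Gu}{1+\lambda}-\frac{Hu^2}{2+\lambda}\right),\qquad \Delta(\lambda)=\langle1+\hat S_\lambda\rangle_\lambda . \tag{4}$$

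**Theorem.**

**(i)** *The stationary rate is given by $\nu_0\tau K(0)=1$.*

**(ii)** *For $\operatorname{Re}\lambda\ge0$, the linearized equations have a mode $e^{\lambda t}$ if and only if $\Delta(\lambda)=0$.*

**(iii)** *Suppose that at $(G_c,H_c)$ the function $\Delta$ has a simple zero $i\omega$, $\omega>0$, and does not vanish at $0$, $2i\omega$ or $3i\omega$. Let $G=G_c+\epsilon^2G_2$ and $H=H_c+\epsilon^2H_2$. For each complex $z\neq0$ there is exactly one expansion through third order which solves the model and has the form*

$$\begin{aligned}n={}&\epsilon\,(ze^{i\omega t}+\text{c.c.})+\epsilon^2\big(\rho_0|z|^2+(\rho_2z^2e^{2i\omega t}+\text{c.c.})\big)\\&+\epsilon^3\big(tFe^{i\omega t}+\rho_3z^3e^{3i\omega t}+\text{c.c.}\big).\end{aligned} \tag{5}$$

*Its secular coefficient is $F=Az-B|z|^2z$. With $s_j=\hat S_{ij\omega}$, and everything evaluated at $(G_c,H_c)$,*

$$A=-\frac{2e^{-i\omega d}}{\Delta'(i\omega)}\left(G_2\frac{K(1+i\omega)}{1+i\omega}-H_2\frac{K(2+i\omega)}{2+i\omega}\right), \tag{6}$$

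$$\rho_0=-\frac{\langle s_1+s_{-1}+s_1s_{-1}\rangle_0}{\Delta(0)},\qquad \rho_2=-\frac{\langle s_1+\frac12s_1^2\rangle_{2i\omega}}{\Delta(2i\omega)}, \tag{7}$$

$$B=\frac{\big\langle\rho_0(s_0+s_1+s_0s_1)+\rho_2(s_2+s_{-1}+s_2s_{-1})+s_1s_{-1}+\frac12s_1^2(1+s_{-1})\big\rangle_{i\omega}}{\Delta'(i\omega)}. \tag{8}$$

**(iv)** *There are $h,d_0>0$, depending only on $y_r$ and $y_\theta$, with the following property. Let $d<d_0$ and $0\le H\le1$, and let $G$ range over $G\ge H/h$. Then there is a threshold $G_c$ such that, in $\operatorname{Re}\lambda\ge0$:*

- *$\Delta$ has no zero for $G<G_c$;*
- *its only zeros for $G=G_c$ are a simple pair $\pm i\omega$;*
- *it has a zero of positive real part for every $G>G_c$.*

*At the threshold, $\operatorname{Re}B>0$, and $\operatorname{Re}A$ has the sign of $G_2$ when $H_2=0$.*

*Define $\varphi\in[\pi/2,3\pi/4]$ by $H=\sin\varphi+\cos\varphi$, and put $E=e^{i\varphi}$. Up to relative errors $O(\sqrt d)$ in each coefficient, uniformly in $H$,*

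$$\omega=\frac\varphi d,\qquad G_c=\sqrt\omega\,\sin\varphi,\qquad A=\frac{(1-H/E)\,G_2/G_c+H_2/E}{d\,D},\qquad B=\frac{N}{d\,D}, \tag{9}$$

*where, with $X=\sqrt2(1-i)\sin\varphi-2H$,*

$$D=1+\frac{1-H/E}{2i\varphi},\qquad N=\frac{1-E^2}{2}-(E^2-\cos\varphi)\frac{X(X+2E)}{X+2E^2}. \tag{10}$$

The secular term in (5) is absorbed by letting $z$ depend on the slow time $T=\epsilon^2t$, with

$$\frac{dz}{dT}=Az-B|z|^2z .$$

This is the amplitude equation of BH, with the same meaning and normalization. When $\operatorname{Re}A$ and $\operatorname{Re}B$ are positive, it has the attracting cycle $|z|^2=\operatorname{Re}A/\operatorname{Re}B$. By (9), the limiting period lies between $8\delta/3$ and $4\delta$.

The condition $G\ge H/h$ says that $J/\sigma_0\le h$, as is natural in a diffusion approximation. It holds throughout the regime $G\sim d^{-1/2}$ in which BH take the limit.

## 3 An analysis of the firing rate

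### 3.1 Elimination of the distribution of potentials

We cut the feedback loop for the moment, and regard $m$ as an arbitrary input. Define

$$S(u,t)=2\int_0^u(G-Hv)\,m(t+\ln v)\,dv .$$

**Lemma 1.** *Let $(Q,n)$ solve (1) and (2). Assume either that $Q,n,m$ are expansions, or that they exist for all $t$ with $\|Q\|,n,m$ bounded and $1+Hm\ge c>0$. Then*

$$\boxed{\ \int_0^\infty w(u)\,\big(1+n(t+\ln u)\big)\,e^{S(u,t)}\,du=2\int Q_0\,dy\ } \tag{11}$$

*Proof.* Extended by zero beyond $y_\theta$, the function $Q$ solves (1) on the whole line with the added source $\frac12(1+n)(\delta_{y_r}-\delta_{y_\theta})$. Its transform $Z(u,t)=2e^{-u^2}\int e^{2uy}Q\,dy$ therefore obeys

$$(\partial_t+u\partial_u)Z=-2u(G-Hu)\,m\,Z-(1+n)\,u\,w .$$

Along a characteristic this reads

$$\frac{d}{du}\Big(e^{S(u,t)}Z(u,t+\ln u)\Big)=-w(u)\big(1+n(t+\ln u)\big)e^{S(u,t)} .$$

We integrate from $0$ to $\infty$. As $u\to0$, the quantity in parentheses on the left tends to $2\int Q_0$, by conservation of mass. For an expansion this holds order by order, since the corrections are $O(u|\ln u|^l)$.

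As $u\to\infty$, it tends to zero. For an exact solution, $Z=O(e^{-u^2+2y_\theta u})$ and $S\le(1-c)u^2+O(u)$. For an expansion, each coefficient is bounded by the same Gaussian times a power of $u$. ∎

We need two facts to show that (11) loses no information. They are proved in Appendices A and B.

**Lemma 2.** *(a) For $G\ge0$ and $\operatorname{Re}\lambda\ge0$, one has $K(\lambda)+2GK(\lambda+1)/(\lambda+1)\ne0$. In particular $K(\lambda)\neq0$.*

*(b) The function $K$ continues meromorphically, and $K(\lambda+1)/K(\lambda)=\sqrt{\lambda/2}\,(1+O(|\lambda|^{-1/2}))$ as $\lambda\to\infty$ in $|\arg\lambda|\le2\pi/3$.*

Let $\mathcal H$ be the space of functions with finite norm and zero integral. Let $\mathcal V$ consist of the $q\in\mathcal H$ with $q(y_\theta)=[q]=0$ and $[q']=q'(y_\theta)$, for which the norm $\|q\|+\|q'\|+\|q''\|$ is finite.

**Lemma 3.** *For $\operatorname{Re}\lambda\ge0$, the operator $\lambda-L:\mathcal V\to\mathcal H$ has an inverse, bounded uniformly in $\lambda$.*

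With $q=Q-Q_0\in\mathcal V$ and $\ell q=q'(y_\theta)$, equations (1) and (2) become

$$(\partial_t-L)q=m\,M(Q_0+q),\qquad n=Hm-(1+Hm)\,\ell q . \tag{12}$$

The boundary conditions ensure that $M(Q_0+q)\in\mathcal H$.

**Lemma 4.** *An expansion $n$ is the rate of a solution of the model through a given order if and only if it satisfies (11), with $m(t)=n(t-d)$, through that order. The solution is then unique.*

*Proof.* Fix the input $m$. On terms $t^le^{\lambda t}$, the operator $\partial_t-L$ is triangular with diagonal $\lambda-L$. By Lemma 3, system (12) has exactly one solution $(q,\tilde n)$, order by order.

With the same $m$, equation (11) also has exactly one solution. Indeed, the unknown of order $j$ enters through $\int w(u)\,n_j(t+\ln u)\,du$, which is triangular with diagonal $K(\lambda)\ne0$. By Lemma 1, that solution is $\tilde n$. Hence $\tilde n=n$ exactly when $n$ satisfies (11). ∎

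From here on, the theorem concerns the scalar equation (11) alone.

### 3.2 The stationary state and its linear stability

Setting $n=m=0$ in (11) gives $2\int Q_0=K(0)$. The density has unit mass when $2\nu_0\tau\int Q_0=1$, which proves (i).

For $n=e^{\lambda t}$ one has

$$n(t+\ln u)=e^{\lambda t}u^\lambda,\qquad S(u,t)=e^{\lambda t}u^\lambda\,\hat S_\lambda(u). \tag{13}$$

The linear part of (11) therefore multiplies $e^{\lambda t}$ by $\Delta(\lambda)$. With Lemma 4, this proves (ii).

### 3.3 The amplitude equation

The integrand of (11) is $w$ times

$$(1+n)e^S=1+(n+S)+\big(nS+\tfrac12S^2\big)+\big(\tfrac12nS^2+\tfrac16S^3\big)+\cdots .$$

We insert (5). By (13), the harmonic $j$ contributes $1$ to $n$ and $s_j$ to $S$, and a product of total frequency $k\omega$ is integrated with $\langle\cdot\rangle_{ik\omega}$. In the quadratic term, two different harmonics $j,l$ give $s_j+s_l+s_js_l$, and a repeated harmonic gives $s_j+\frac12s_j^2$.

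At second order the frequencies are $0$ and $\pm2\omega$, and their equations are (7).

At third order, the frequency $3\omega$ determines $\rho_3$, since $\Delta(3i\omega)\neq0$. There are four contributions at frequency $\omega$.

- The secular term gives $\Delta'(i\omega)F$, as one sees by differentiating (13) in $\lambda$.
- The change of parameters gives $(G_2\partial_G+H_2\partial_H)\Delta(i\omega)\,z$.
- The quadratic term couples the harmonics $(0,1)$ and $(2,-1)$, with amplitudes $\rho_0|z|^2z$ and $\rho_2|z|^2z$.
- The cubic term couples $(1,1,-1)$ and gives $\langle s_1s_{-1}+\frac12s_1^2+\frac12s_1^2s_{-1}\rangle_{i\omega}|z|^2z$.

Their sum vanishes exactly when $F=Az-B|z|^2z$, with $A$ and $B$ as in (6) and (8). By Lemma 4, this proves (iii).

### 3.4 Short synaptic times

The threshold $G_c$, the frequency $\omega$ and the coefficient $A$ are obtained in Appendix C. There we also show that $\Delta'(i\omega)/K(i\omega)=d\,(D+O(\sqrt d))$. It remains to evaluate the numerator of (8). Arrows below denote equalities up to $O(\sqrt d)$.

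Put $\gamma=\sin\varphi$ and $x=u/\sqrt\omega$. For $j\ne0$, $s_j$ is a polynomial in $x$ with bounded coefficients:

$$s_j\to\frac{2E^{-j}}{ij}\,(\gamma x-Hx^2).$$

By Lemma 2(b), applying $\langle\cdot\rangle_{ik\omega}/K(ik\omega)$ to such a polynomial, for $k=1,2$, amounts to setting $x=\sqrt{ik/2}$. Thus

$$s_j\to\frac{X_kE^{-j}}{j},\qquad X_k=\sqrt k\,(1-i)\gamma-kH,\qquad X_1=-E,\quad X_2=X .$$

For $k=2$, this gives $\rho_2\to-X(X+2E)/(X+2E^2)$. The denominator is bounded away from zero, as shown below. For $k=1$, it gives

$$s_1\to-1,\qquad s_{-1}\to E^2,\qquad s_2\to-\frac1{2E}.$$

The term in $\rho_0$ drops out. Its numerator in (7) is $O(\sqrt d)$ and $\Delta(0)\sim2G_cK(1)$, so $\rho_0=O(d)$. Hence $\rho_0(1+s_0)$ has bounded coefficients in $x$, and

$$\rho_0(s_0+s_1+s_0s_1)=\rho_0(1+s_0)(1+s_1)-\rho_0\to0 .$$

The other terms add up to $\rho_2(E^2-\cos\varphi)+\frac12(1-E^2)\to N$. This proves the formula for $B$ in (9).

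For $H=0$ we have $X=1-i$ and $\rho_2\to(\sqrt2-1)(3-i)/5$, so that

$$dA\simeq\frac{G_2/G_c}{1-2i/(3\pi)},\qquad dB\to\frac{(13-5\sqrt2)+i(9-5\sqrt2)}{10\,\big(1-2i/(3\pi)\big)}\approx0.53+0.30\,i ,$$

at fixed $H$. These are the closed forms of BH. (The first factor equals $0.96+0.20i$. The decimal value printed in BH is $\sqrt2$ times larger.)

**The sign of $\operatorname{Re}B$.** Put $p=-\cos\varphi\in[0,\gamma]$, $\kappa=2-\sqrt2$, and $g=\gamma(\gamma+p)\le(1+\sqrt2)/2$. Since $X+2E=-\kappa\gamma(1-i)$,

$$N=\gamma(-iE+U),\qquad U=\kappa(1-i)(E^2+p)\frac{X}{X+2E^2}.$$

Direct expansion gives

$$\begin{aligned}|E^2+p|^2&=1+p^2-2p(\gamma^2-p^2)\le\tfrac32,\\ |X|^2&=2+\kappa^2\gamma^2+2p(p-2\kappa\gamma)\le2+\kappa^2=4\kappa,\\ \operatorname{Re}(X\bar E^2)&=\kappa\gamma+2p(1-\kappa g)\ge\kappa(\gamma+p)\ge\kappa .\end{aligned}$$

Hence $|X+2E^2|^2\ge|X|^2+4+4\kappa$, and

$$|U|^2\le\frac{3\kappa^3}{1+2\kappa}<0.28<\cos^21 .$$

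Next, $D=1+(\gamma H-ig)/(2\varphi)$. Since $dg/d\varphi=\sin2\varphi-\cos2\varphi\ge-1$ and $g=1$ at $\varphi=3\pi/4$, we have $g\le1+3\pi/4-\varphi$. Therefore

$$0\le\arg\frac{-iE}{D}\le\varphi-\frac\pi2+\frac{1+3\pi/4-\varphi}{2\varphi}.$$

The right side is convex in $\varphi$. Its values at the endpoints are $0.568\ldots$ and $0.997\ldots$, so it is less than $1$. It follows that

$$\operatorname{Re}\frac ND\ge\frac{\gamma\,(\cos1-|U|)}{|D|}>0,$$

uniformly in $H$. Together with Appendix C, this proves (iv).

## 4 Extensions

### 4.1 Exact periodic solutions

The expansion (5) is formal, as in BH. When there is some external noise, its limit cycle corresponds to a true solution. Let $\lambda_*(G,H)$ be the zero of $\Delta$ which continues $i\omega$. Its first-order displacement is $\epsilon^2A$.

**Proposition.** *In the setting of (iii), assume that $H_c<1$, that $\Delta(ik\omega)\ne0$ for all integers $k\ne\pm1$, and that $\operatorname{Re}B>0$. These assumptions hold in (iv) when $H<1$.*

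*For $(G,H)$ near $(G_c,H_c)$ with $\operatorname{Re}\lambda_*>0$, the model has a periodic solution with $Q\ge0$ and $n=2r\cos\Omega t+O(r^2)$, where*

$$r^2=\frac{\operatorname{Re}\lambda_*}{\operatorname{Re}B}\,(1+o(1)),\qquad \Omega=\operatorname{Im}\lambda_*-r^2(\operatorname{Im}B+o(1)).$$

*For $\operatorname{Re}\lambda_*\le0$, no nonconstant solution with frequency near $\omega$ is small in the norm of Appendix D.*

The proof is in Appendix D.

### 4.2 Distributed synaptic times and common inputs

Lemma 1 holds for an arbitrary input $m$. For distributed synaptic times, parts (i)–(iii) therefore hold with $e^{-\lambda d}$ replaced by its average over the distribution.

A common input which changes the drift $y+Gm$ to $y+Gm+\xi(t)$ adds $2\int_0^u\xi(t+\ln v)\,dv$ to $S$. For $\xi=\epsilon^3(\xi_1e^{i\omega t}+\text{c.c.})$, the amplitude equation gains the term

$$-\frac{2K(1+i\omega)}{(1+i\omega)\Delta'(i\omega)}\,\xi_1 .$$

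BH model finite-size fluctuations by a random input of this kind. We do not justify that modelling step.

## 5 Conclusion

The stationary rate, the eigenvalue equation and the amplitude equation of BH are successive Taylor coefficients of the identity (11). The boundary conditions enter this identity only through the weight $w$, so no boundary-value problem has to be solved explicitly.

Two questions are left where BH left them. Outside the short-time regime, the sign of $\operatorname{Re}B$ must be found by evaluating (8). Also, the cycle is shown to be attracting for the amplitude equation, and we have not proved nonlinear attraction for the Fokker–Planck equation itself.

## Appendix A. Proof of Lemma 2

For $\operatorname{Re}\lambda>0$, let $I_\lambda(y)=\int_0^\infty u^{\lambda-1}e^{-u^2+2yu}du$. Integration by parts gives $\lambda I_\lambda=2I_{\lambda+2}-2yI_{\lambda+1}$, which continues $I_\lambda$ to all $\lambda\ne0,-1,\dots$. Writing $I=I_\lambda$, we have

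$$I'=2I_{\lambda+1},\qquad I''-2yI'=2\lambda I,\qquad K(\lambda)=I(y_\theta)-I(y_r).$$

Moreover $I(0)=\frac12\Gamma(\lambda/2)\neq0$, and $I$ and $I'$ grow at most like a power as $y\to-\infty$.

**(a)** The case $\lambda=0$ follows from $w>0$. Otherwise we may take $\operatorname{Im}\lambda\ge0$, by conjugation. The differential equation gives

$$e^{-y^2}\bar II'=\int_{-\infty}^ye^{-x^2}\big(|I'|^2+2\lambda|I|^2\big)dx .$$

The same identity holds for $I'$, with $\lambda+1$ in place of $\lambda$. Thus $I/I'$ and $I''/((\lambda+1)I')$ both lie in the quadrant $\{\operatorname{Re}>0,\ \operatorname{Im}\le0\}$.

Put $\psi=I+GI'/(\lambda+1)$. Then $\psi/I'$ and $\psi'/I'$ lie in the same quadrant, so $\operatorname{Re}(\psi'/\psi)>0$. Hence $|\psi|$ is strictly increasing and $\psi(y_\theta)-\psi(y_r)\ne0$, which is the claim.

**(b)** The function $v=e^{-y^2/2}I$ solves $v''=fv$, with $f=y^2+2\lambda-1$. We use the Liouville–Green theorem (Olver 1974, Chapter 6, Theorem 11.1). Suppose that $f$ is holomorphic and nonzero near a path along which $\operatorname{Re}\int\sqrt f$ is nondecreasing. Then there is a solution $f^{-1/4}e^{\int\sqrt f}(1+\eta)$ with

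$$|\eta|,\ |f^{-1/2}\eta'|\le e^{\mathcal E}-1,\qquad \mathcal E=\int\big|f^{-1/4}(f^{-1/4})''\big|\,|dy| .$$

For large $\lambda$ in the sector, the real line is such a path and $|f|\ge c(y^2+|\lambda|)$. Therefore $\mathcal E=O(1/|\lambda|)$. This solution decays at $-\infty$, so it is proportional to $v$.

It follows that $I'/I=\sqrt{2\lambda}+O(1)$ on $[y_r,y_\theta]$. In particular $I(y_r)/I(y_\theta)$ is exponentially small in $|\lambda|^{1/2}$. Since $2K(\lambda+1)=I'(y_\theta)-I'(y_r)$, the claim follows. ∎

## Appendix B. Proof of Lemma 3

We first drop the condition of zero integral. Let $L_0$ be $L$ with the condition $q(y_\theta)=0$ and no jump at $y_r$. In the variable $e^{y^2/2}q$, it is the harmonic oscillator $\frac12(\partial^2-y^2+1)$ on a half-line. It is therefore self-adjoint and negative, with compact resolvent, and its graph norm is equivalent to $\|q\|+\|q'\|+\|q''\|$.

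A reflection removes the jump. Choose a smooth cutoff $c$, equal to $1$ near $y_r$ and supported in $|y-y_r|<(y_\theta-y_r)/2$. Put

$$(Rq)(y)=\tfrac12c(y)\,q(y_\theta-|y-y_r|).$$

Then $R^2=0$ and $[(Rq)']=-q'(y_\theta)$. Hence $1+R$ maps the domain of $L$ onto that of $L_0$, with inverse $1-R$.

The second derivatives cancel in $RL-LR$, so

$$(1+R)L(1-R)=L_0+P,\qquad \|Pq\|\le C(\|q\|+\|q'\|).$$

By the spectral theorem, $\|P(\lambda-L_0)^{-1}\|=O(|\lambda|^{-1/2})$ for $\operatorname{Re}\lambda\ge0$. A Neumann series gives the required inverse for large $|\lambda|$, and it is compact as an operator for the norm $\|\cdot\|$. It preserves $\mathcal H$, because $\int Lq=0$.

It remains to exclude eigenvalues. If $Lq=\lambda q$ with $q\in\mathcal V$, Lemma 1 with $m=0$ gives $K(\lambda)q'(y_\theta)=0$. Then $q$ has zero Cauchy data at $y_\theta$ and no jump at $y_r$, so $q=0$. Continuity of the resolvent gives the uniform bound. ∎

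## Appendix C. The instability line for short synaptic times

Write

$$\chi(\lambda)=\frac{\Delta(\lambda)}{K(\lambda)}=1+e^{-\lambda d}(G\alpha-H\beta),\qquad \alpha=\frac{2K(\lambda+1)}{(\lambda+1)K(\lambda)},\qquad \beta=\frac{2K(\lambda+2)}{(\lambda+2)K(\lambda)}.$$

In $\operatorname{Re}\lambda\ge0$, Lemma 2(b) and Cauchy's estimates give

$$\begin{aligned}\alpha&=\sqrt{2/\lambda}\,\big(1+O(|\lambda|^{-1/2})\big),&\beta&=1+O(|\lambda|^{-1/2}),\\ \alpha'/\alpha&=-1/(2\lambda)+O(|\lambda|^{-3/2}),&\beta'&=O(|\lambda|^{-3/2}).\end{aligned} \tag{14}$$

Below, a *root* is a zero of $\chi$ with $\operatorname{Re}\lambda\ge0$. We take $d_0\le\min(h,h^2/4)$.

**Roots have high frequency.** Fix a large $\Lambda$. By Lemma 2(a) and compactness, $|1+G\alpha|\ge c(1+G)$ for $|\lambda|\le\Lambda$ and all $G\ge0$. A root in this region would satisfy

$$|1+G\alpha|=|H\beta+1-e^{\lambda d}|\le Ch(1+G).$$

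For small $h$, every root therefore has $|\lambda|>\Lambda$. Also $G>0$, since $G=0$ forces $H=0$ and $\chi=1$. By (14), a root satisfies

$$W:=e^{\lambda d}-H=-G\sqrt{2/\lambda}\,(1+\eta),\qquad |\eta|\le C\big(|\lambda|^{-1/2}+H/G\big)\le\tfrac14 . \tag{15}$$

Thus $|\arg(-W)|\le\pi/3$, and

$$1\le|H+W|^2\le H^2-H|W|+|W|^2 .$$

As $0\le H\le1$ and $W\neq0$, this forces $|W|\ge1$. Then $\operatorname{Re}e^{\lambda d}\le\frac12$, so $d\,|\operatorname{Im}\lambda|\ge\pi/3$. Together with (15), we obtain

$$1/d\le|\lambda|\le4G^2,\qquad \eta=O(\sqrt d).$$

In particular there is no root at $G=H/h$.

**Roots move to the right.** At a root, $G=\mathcal G(\lambda):=(H\beta-e^{\lambda d})/\alpha$. By (14) and $|W|\ge1$,

$$\frac{\mathcal G'}{\mathcal G}=\frac1{2\lambda}+\frac{d}{1-He^{-\lambda d}}+O(d^{3/2}). \tag{16}$$

The real part is at least $d/2+O(d^{3/2})>0$. Hence every root is simple, and its real part increases with $G$.

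Roots stay bounded for bounded $G$. So the values of $G$ for which a root exists, if there are any, form a half-line $[G_c,\infty)$. All roots at $G_c$ are imaginary, and for larger $G$ one has positive real part.

**The first crossing.** Put $\lambda=i\phi/d$ with $\phi>0$, and $\gamma=G\sqrt{d/\phi}$. Equation (15) becomes

$$e^{i\phi}-H=-\gamma(1-i)\big(1+O(\sqrt d)\big).$$

Since $1\le|W|\le2$, $\gamma$ lies between two positive constants. The solutions of the limiting equation are $\gamma=\sin\varphi$ and $\phi=\varphi+2\pi j$, with $j\ge0$. Its Jacobian in $(\phi,\gamma)$ is $\sin\varphi-\cos\varphi\ge1$.

Every imaginary root is therefore within $O(\sqrt d)$ of one of these solutions. By (14), the convergence of the equation is $C^1$ near the one with $j=0$, so exactly one root lies there. The others have larger $G=\gamma\sqrt{\phi/d}$. This proves the statements on $G_c$ and $\omega$.

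Finally, at the threshold,

$$-e^{-i\omega d}G_c\alpha=1-H\beta e^{-i\omega d}=1-H/E+O(\sqrt d).$$

Since $\chi=e^{-\lambda d}\alpha\,(G-\mathcal G)$, equation (16) gives $\chi'(i\omega)=d\,(D+O(\sqrt d))$. Formula (6) reads $A=-e^{-i\omega d}(G_2\alpha-H_2\beta)/\chi'(i\omega)$, which gives its limit in (9). For $H_2=0$ it equals $G_2/\mathcal G'(i\omega)$, whose real part has the sign of $G_2$. ∎

## Appendix D. Proof of the Proposition

We use the classical Lyapunov–Schmidt method, which Cormier et al (2021) applied to neurons with a stochastic firing intensity. Write $q=\sum q_ke^{ik\Omega t}$ and $n=\sum n_ke^{ik\Omega t}$, both real, with the norm $\sum(\|q_k\|_{\mathcal V}+|n_k|)$.

Comparing the first-order responses in the proof of Lemma 4 gives

$$\chi(\lambda)=1-e^{-\lambda d}\big(H-\ell(\lambda-L)^{-1}MQ_0\big).$$

System (12) is therefore equivalent to

$$\begin{aligned}q_k&=(ik\Omega-L)^{-1}\big(m_kMQ_0+(m\,Mq)_k\big),\\ \chi(ik\Omega)\,n_k&=\Phi_k:=-\ell(ik\Omega-L)^{-1}(m\,Mq)_k-(m\,\ell q)_k .\end{aligned}$$

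By Lemma 3, the quadratic terms are bounded in our norm. By (14), $\chi(ik\Omega)=1-He^{-ik\Omega d}+O(|k|^{-1/2})$. Since $H_c<1$ and there is no resonance, $1/\chi(ik\Omega)$ is uniformly bounded for $k\ne\pm1$ near the critical point.

Fix the origin of time so that $n_{\pm1}=r\ge0$, and set aside the two equations for $n_{\pm1}$. After substituting $n_k=\Phi_k/\chi(ik\Omega)$, the others take the form $x=rx_1+\mathcal N(x,x)$ for $x=(q,n)$. Here $\mathcal N$ is bilinear and uniformly bounded.

By contraction there is a unique small solution, given by a uniformly convergent power series in $r$. The coefficient of $r^j$ is continuous in $(\Omega,G,H)$. It contains only harmonics with $|k|\le j$ and $k\equiv j \pmod 2$. Hence $\Phi_1=r^3f$ with $f$ continuous.

Dividing the remaining equation by $r$ and by the nonzero factor $\chi(i\Omega)/(i\Omega-\lambda_*)$, we obtain, for $r>0$,

$$i\Omega=\lambda_*-r^2\,b(r,\Omega,G,H), \tag{17}$$

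with $b$ continuous. At the critical point, the terms of order $r$ and $r^2$ are those of (5). The resonant third-order equation of (5) is then $\chi'(i\omega)F=fr^3$. So $b=-f/\chi'(i\omega)=B$ at $r=0$, $\Omega=\omega$.

If $\operatorname{Re}\lambda_*\le0$, equation (17) has no small solution with $r>0$, and $r=0$ gives $x=0$. If $\operatorname{Re}\lambda_*>0$, consider the continuous map

$$(r^2,\Omega)\mapsto\Big(\frac{\operatorname{Re}\lambda_*}{\operatorname{Re}b},\ \operatorname{Im}\lambda_*-r^2\operatorname{Im}b\Big).$$

For small $a$, and parameters close enough to the critical point, it sends the rectangle $0\le r^2\le a$, $|\Omega-\omega|\le(|B|+1)a$ into itself. Brouwer's theorem gives a solution of (17) with $r>0$, and the stated asymptotics follow.

To see that $Q\ge0$, test (1) against $e^{y^2}\min(Q,0)$. The source at $y_r$ has the favourable sign, and $mM$ is a small perturbation of the strictly negative operator $L_0$. So $\|\min(Q,0)\|$ decays exponentially. Being periodic, it vanishes. ∎
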